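# Beyond the Optimal Static Allocation: The Minimax Loss of Active Learning in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner divides $n$ samples among $K$ distributions, returns the empirical means, and is charged the largest of their mean squared errors. Known algorithms approach the loss $\sum_k\sigma_k^2/n$ of the best static allocation. We determine the best loss of an adaptive allocation, for arms with any given shapes and unknown means. It is asymptotic to $V/n$, where $V$ is the value of a Brownian allocation game and, up to universal constants,

$$V\asymp\Big(\sum_k\sigma_k^{-2}\Big)^{-1}+\max_k\sigma_k^2\rho_k^{1/3}+\sum_k\sigma_k^2\rho_k^{2/3}.$$

Here $\rho_k=1/(\sigma_k^2I_k)$, and $I_k$ is the Fisher information of arm $k$. The static allocation is optimal to first order if and only if every arm is Gaussian. For symmetric arms, one algorithm comes within any prescribed factor $1+\varepsilon$ of the bound without knowing the shapes. For Rademacher and Beta arms we also find the exponent of the second-order term.

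**Keywords:** Bandit Theory, Active Learning, Lower Bounds

## 1 Introduction

Suppose that a laboratory can afford $n$ readings from $K$ instruments and must publish the plain average for each instrument. No reading may be discarded, so the only decision is which instrument to read next. To make all averages equally reliable, it is natural to read each instrument in proportion to its variance. This is the best plan among those fixed in advance. We ask how much better an adaptive plan can be.

Antos et al. [2] posed this as a bandit problem. Their benchmark is the static loss $\Sigma/n$, where $\Sigma=\sum_k\sigma_k^2$, and their algorithm exceeds it by $\tilde O(n^{-3/2})$. Carpentier et al. [5] reached the same rate with upper confidence bounds on the variances. They showed that for Gaussian arms the excess need not depend on the smallest of the proportions $\lambda_k=\sigma_k^2/\Sigma$. In simulations their algorithm did worse with a Rademacher arm than with a Gaussian one. They asked for lower bounds, and whether the dependence on the shapes of the distributions is intrinsic.

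Aznag et al. [3, 4] have since proved upper and lower bounds for the surrogate loss $\mathbb E\max_k\sigma_k^2/T_k$, where $T_k$ counts the pulls of arm $k$. That surrogate is never below $\Sigma/n$. But under adaptive sampling it is not the error of the empirical means, and its lower bounds do not transfer. Shin et al. [11] bound the actual error under adaptive sampling from above, and prove a minimax result for non-adaptive sampling. In sequential estimation of one mean, it is known that the shape affects the second-order term and can make the regret negative (Martinsek [10], following Woodroofe [15]). To our knowledge, the optimal first-order term of the loss in [2, 5] has not been determined.

We keep the protocol and the loss of [5], and prove the following.

- For all shapes with finite fourth moments, the minimax loss over the unknown means is $(V+o(1))/n$. We determine $V$ up to universal constants. The shape matters at first order, through the Fisher information, with exponents $1/3$ and $2/3$.
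- We have $V=\Sigma$ only when all arms are Gaussian. The ratio $\Sigma/V$ is at most $\sum_k1/\lambda_k$, with equality exactly when every arm has infinite Fisher information. Rademacher and uniform arms are examples.
- For symmetric arms, these gains need no knowledge of the shapes or the variances.
- For arms of a common shape, the minimax excess over $V/n$ is $\Theta(n^{-2}\log n)$ in the Rademacher case. In the $\mathrm{Beta}(\alpha,\alpha)$ case with $\alpha<2$, it is $n^{-\min\{4/(2+\alpha),\,3/2\}}$ up to logarithms.

Several tools come from earlier work. Influencing an average by optional stopping is a classical idea; see Chow and Robbins [6]. The efficient location estimators are Stone's [12, 13]. The weak-limit argument in our lower bound follows Le Cam's method, as developed for adaptive experiments by Hirano and Porter [8] and Adusumilli [1]. We give it in full because we must handle infinite information and arms that receive only $o(n)$ pulls.

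## 2 Preliminaries

There are $K\ge2$ arms. The $i$-th sample of arm $k$ is $X_{k,i}=\mu_k+\xi_{k,i}$, where the $\xi_{k,i}\sim\nu_k$ are independent. The *shape* $\nu_k$ is centered, with variance $\sigma_k^2>0$ and a finite fourth moment. This includes the sub-Gaussian arms of [5].

An algorithm $\mathcal A$ knows $n$ and may be randomized. It makes exactly $n$ pulls, of which $T_k\ge1$ go to arm $k$, and returns the empirical means $\hat\mu_k$. Define

$$L_{k,n}=\mathbb E(\hat\mu_k-\mu_k)^2,\qquad L_n(\mathcal A)=\max_kL_{k,n},\qquad L_n^*=\inf_{\mathcal A}\sup_{\mu\in\mathbb R^K}L_n(\mathcal A).$$

The infimum includes algorithms that know the shapes. The regret studied in [2, 5] is $L_n(\mathcal A)-\Sigma/n$.

Let $S_k(t)=\sigma_k^{-1}\sum_{i\le t}\xi_{k,i}$ and $Z_k=S_k(T_k)$, and put

$$H=\Big(\sum_k\sigma_k^{-2}\Big)^{-1},\qquad D=\sum_kZ_k^2\Big(\frac1{T_k^2}-\frac1{n^2}\Big)\ge0.$$

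**Proposition 1.** *Every algorithm, even one that knows the means, satisfies*

$$L_n(\mathcal A)\ge H/n+H\,\mathbb ED,$$

*with equality if all the $L_{k,n}$ coincide.*

*Proof.* As in [5, Appendix A.3], $T_k$ is a stopping time for the samples of arm $k$, once the other arms and the internal randomness are placed in the initial $\sigma$-algebra. Wald's identity gives $\sum_k\mathbb EZ_k^2=n$. Hence $L_n(\mathcal A)/H\ge\sum_kL_{k,n}/\sigma_k^2=1/n+\mathbb ED$. ∎

If a shape $\nu$ has an absolutely continuous density $f$, its score is $\psi=-f'/f$ and its Fisher information is $I=\mathbb E\psi(\xi)^2$. Otherwise $I=\infty$. We write

$$\rho_k=\frac1{\sigma_k^2I_k}$$

for the efficiency of the empirical mean. When $I<\infty$, integration by parts gives $\mathbb E[\xi\psi(\xi)]=1$. By Cauchy–Schwarz, $\rho_k\in[0,1]$, and $\rho_k=1$ exactly for Gaussian shapes.

We use three published facts.

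**Proposition 2.**

*(a) ([9, Corollary 12.2.1], [14, Theorem 7.2].) If $I<\infty$, the location family of $\nu$ is differentiable in quadratic mean. For $n$ samples, the log-likelihood ratio of the shift $h/\sqrt{nI}$ against the shift $0$ is $h(nI)^{-1/2}\sum_i\psi(\xi_i)-h^2/2+o_P(1)$.*

*(b) (Stone [12, 13].) For every $\nu$ there are shift-equivariant, possibly randomized, estimators $\hat\theta_\ell$ based on $\ell$ samples such that $\sqrt\ell(\hat\theta_\ell-\mu)\Rightarrow\mathcal N(0,1/I)$, where $1/\infty=0$. A single sequence of estimators has this property for all symmetric $\nu$.*

*(c) ([14, Lemma 8.14].) If $I<\infty$, such estimators are regular and efficient, so $\sqrt\ell(\hat\theta_\ell-\mu)=I^{-1}\ell^{-1/2}\sum_{i\le\ell}\psi(\xi_i)+o_P(1)$.*

## 3 Lower Bound Based on a Brownian Allocation Game

### 3.1 The Game

The error of an empirical mean splits as $\bar X-\mu=(\hat\theta-\mu)+(\bar X-\hat\theta)$. The first part carries a fraction $\rho$ of the variance and is hidden. The second part, the *residual*, is observed. A learner can therefore try to leave an arm when its residual is small.

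The following game models this. Let $W_1,\dots,W_K$ be independent standard Brownian motions. An *$N$-step strategy* chooses an arm $N$ times, adaptively and possibly at random, and each time observes the next piece of length $1/N$ of that arm's path. It must choose every arm at least once. Let $\tau_k$ be the time spent on arm $k$, so that $\sum_k\tau_k=1$. Define

$$g_k(s)=\frac{\rho_k}{s}+(1-\rho_k)\frac{W_k(s)^2}{s^2},\qquad c_k=\mathbb Eg_k(\tau_k),\qquad V=\inf\max_k\sigma_k^2c_k.$$

The infimum is over all $N$ and all $N$-step strategies. Thus $V$ depends only on the pairs $(\sigma_k,\rho_k)$.

### 3.2 Lower Bound and Discussion

**Theorem 1.** *For all shapes, every nonempty open set $O\subseteq\mathbb R^K$, and every sequence of algorithms,*

$$\liminf_{n\to\infty}\ n\sup_{\mu\in O}L_n(\mathcal A_n)\ge V.$$

*Proof.* See Appendix B. ∎

To evaluate $V$ we must limit what optional stopping can do to an average. The next inequality says that a stopping rule cannot at once be short on average, rarely very short, and end with a small error.

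**Lemma 1.** *Let $M$ be a standard Brownian motion and $\tau$ a stopping time that is bounded and bounded away from zero. Then*

$$\mathbb E\Big[\frac{M_\tau^2}{\tau^2}\Big]\,(\mathbb E\tau)^3\,\Big(\mathbb E\frac1\tau\Big)^2\ge\frac1{27}.$$

*Proof.* See Appendix A.1. ∎

**Theorem 2.** *Let $\Phi=H+\max_k\sigma_k^2\rho_k^{1/3}+\sum_k\sigma_k^2\rho_k^{2/3}$. Then:*

*(a) $\Phi/6\le V\le33\,\Phi$.*

*(b) $V\ge H$, with equality if and only if $I_k=\infty$ for every $k$.*

*(c) $V\le\Sigma$, with equality if and only if every arm is Gaussian.*

*Proof.* See Appendix A.2. ∎

**Remark 1.** All three terms of $\Phi$ are needed. For $K$ arms of the same shape, $V\asymp\sigma^2(1/K+K\rho^{2/3})$, whereas $\Sigma=K\sigma^2$. For two arms with $\sigma_1\ge\sigma_2$, $V\asymp\sigma_2^2+\sigma_1^2\rho_1^{1/3}$.

**Remark 2.** The largest possible improvement over the static allocation is $\Sigma/H=\sum_k1/\lambda_k$, which is at least $\max\{K^2,1/\lambda_{\min}\}$. To approach it, one leaves $K-1$ arms early, each at a zero of its residual, and spends almost the whole budget on one random arm. That arm is $k$ with probability $H/\sigma_k^2$. The expected allocation is then *inversely* proportional to the variances.

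**Remark 3.** The experiment in [5, Section 5.2] pairs a Gaussian arm of variance $\sigma_1^2$ with an arm of variance one. If the second arm is Gaussian, $V=\sigma_1^2+1$. If it is Rademacher, $V=\sigma_1^2$. Indeed $c_1\ge1$ always, and by (A.1) below the second arm can be handled with arbitrarily small time and cost. With Theorem 3, this shows that the Rademacher instance is the easier one, although the algorithm of [5] does worse on it.

## 4 Allocation Strategy Based on Residuals

### 4.1 The R-AS Algorithm

The *Residual Allocation Strategy* (R-AS) plays a strategy of the game on blocks of real samples. The Brownian bridges between grid points are independent of the increments. So an $N$-step strategy can be viewed as a randomized rule that reads one standard normal increment per step.

> **Input:** an $N$-step strategy $\pi$, a number $\eta>0$, values $\hat\sigma_k,\hat\rho_k$, and the estimators of Proposition 2(b).
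>
> **Initialize:** let $n'$ be the available budget and $\ell=\lfloor n'/N\rfloor$. Give the $n'-N\ell$ surplus pulls to arm 1.
>
> **Repeat $N$ times:**
> 1. Pull the arm $k$ chosen by $\pi$ exactly $\ell$ times.
> 2. From this block alone, compute $Y=\sqrt\ell(\bar X-\hat\theta_\ell)$.
> 3. Draw $G'\sim\mathcal N(0,1)$ and pass to $\pi$ the increment $G=(Y/\hat\sigma_k+\sqrt\eta\,G')/\sqrt{1-\hat\rho_k+\eta}$.
>
> **Output:** the empirical mean of all samples of each arm.

When the shapes are unknown, the input is chosen after a pilot of $O(\sqrt n)$ pulls, described in Appendix C.

### 4.2 Loss Bound and Discussion

**Theorem 3.** *Let $\varepsilon>0$.*

*(a) For all shapes, R-AS with a suitable input satisfies*

$$\limsup_{n\to\infty}\ n\sup_\mu L_n\le(1+\varepsilon)V.$$

*Consequently $nL_n^*\to V$.*

*(b) There is one algorithm, depending only on $K$, $n$ and $\varepsilon$, that satisfies this bound for all symmetric shapes.*

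*Proof.* See Appendix C. ∎

**Remark 1.** The minimax regret in the sense of [2, 5] is therefore $-(\Sigma-V+o(1))/n$. A single non-Gaussian arm makes it negative and of the same order as the loss.

**Remark 2.** The gain uses information that locates the mean, namely a known shape or symmetry. We claim no gain for arbitrary unknown asymmetric shapes. The convergence in (b) is uniform in the means but pointwise in the shapes.

**Remark 3.** If the output could be changed, a static allocation followed by Stone's estimator would give asymptotic variance $\sum_k\sigma_k^2\rho_k/n$. Theorems 1–3 measure how much of that gain is available through sampling alone.

## 5 Second-Order Bounds for Rademacher and Beta Arms

In this section all arms share a shape with infinite Fisher information, so $V=H=\sigma^2/K$. We study the regret against the correct benchmark, $\Delta_n=L_n^*-H/n$.

### 5.1 The Z-AS Algorithm

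The *Zero-Residual Allocation Strategy* (Z-AS) uses a shift-invariant stopping time $R_k$ of the samples of arm $k$. The rule is the same for all arms.

> **Initialize:** all arms are active, and $u=\lfloor n/(2K)\rfloor$.
>
> **In round $t=1,2,\dots$:** pull each active arm once, then retire the arms with $R_k=t$. Stop when at most one arm is active or $t=u$.
>
> **Finish:** choose $J$ uniformly among the active arms or, if there are none, among those pulled in the last round. Give it the remaining budget.

### 5.2 Regret Bound and Discussion

**Theorem 4.** *Fix $K\ge2$. There are $c,C>0$, depending on $K$ and the shape, such that the following hold for large $n$.*

*(a) For the Rademacher shape, $c\,n^{-2}\log n\le\Delta_n\le C\,n^{-2}\log n$.*

*(b) For the centered $\mathrm{Beta}(\alpha,\alpha)$ shape with $0<\alpha<2$, and with $\alpha'=\max\{\alpha,2/3\}$,*

$$c\,n^{-4/(2+\alpha')}\le\Delta_n\le C\,n^{-4/(2+\alpha')}\log^2n.$$

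*Z-AS attains the upper bounds.*

*Proof.* See Appendix D. ∎

**Remark.** Every exponent in $(1,3/2]$ occurs, and uniform arms give $4/3$. For $\alpha>2/3$ the obstacle is the time needed to locate the mean. For $\alpha\le2/3$ it is the time the empirical mean needs to come close to it. In that range the lower bound holds even if the means are known.

## 6 Conclusions and Open Questions

The dependence on shape suspected in [5] is intrinsic, and it appears already at order $1/n$. At that order the variance and the Fisher information describe it completely, and Gaussian arms are the hardest for given variances. Three questions remain.

- *Exact value.* We have no closed form for $V$ when $0<\rho_k<1$.
- *Finite budgets.* Theorem 3(b) gives no rate of convergence. A rate would need quantitative assumptions on the shapes.
- *Logarithms.* The correct power of $\log n$ in Theorem 4(b) is open.

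## Appendix A. The Value of the Game

### A.1 Basic Tools

*Proof of Lemma 1.* Write $|M_\tau|=(M_\tau^2/\tau^2)^{1/4}(M_\tau^2)^{1/4}\tau^{1/2}$. Hölder's inequality with exponents $4,4,2$, together with $\mathbb EM_\tau^2=\mathbb E\tau$, gives

$$(\mathbb E|M_\tau|)^4\le\mathbb E[M_\tau^2/\tau^2]\,(\mathbb E\tau)^3.$$

Let $m=1/\mathbb E[1/\tau]$. Since $|M|$ is a submartingale, the strong Markov property gives

$$\sqrt{2m/\pi}=\mathbb E|M_m|\le\mathbb E|M_{\tau\wedge m}|+\mathbb E|M_m-M_{\tau\wedge m}|\le\mathbb E|M_\tau|+\sqrt{2/\pi}\;\mathbb E\sqrt{(m-\tau)_+}.$$

On $[0,1]$ we have $x\sqrt{1-x}\le2/5$, so $\sqrt{(m-\tau)_+}\le\frac25m^{3/2}/\tau$. Therefore $\mathbb E|M_\tau|\ge\frac35\sqrt{2m/\pi}$, whose fourth power exceeds $m^2/27$. ∎

**Stopping at a zero.** For $0<a\le b$, let $\zeta=\zeta(a,b)=b\wedge\inf\{t\ge a:W(t)=0\}$. The arcsine law gives $\mathbb P(\zeta>t)\le\sqrt{a/t}$. Also $W(\zeta)=0$ unless $\zeta=b$. Hence

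$$\mathbb E\zeta\le2\sqrt{ab},\qquad\mathbb E\frac{W(\zeta)^2}{\zeta^2}=\frac{\mathbb E\zeta}{b^2}\le2a^{1/2}b^{-3/2}.\tag{A.1}$$

**Rounding.** Some strategies below are described in continuous time. They run the arms one after another up to stopping times, the last arm takes the remaining time, and all times exceed a positive constant. Rounding every time but the last up to a multiple of $1/N$ gives an $N$-step strategy for large $N$. Its costs converge by dominated convergence, so these strategies give upper bounds on $V$.

### A.2 Proof of Theorem 2

**Step 1. Lower bounds.** Fix a strategy and let $v=\max_k\sigma_k^2c_k$. Let $B_k$ be a further independent Brownian motion, and put $M_k=\sqrt{\rho_k}B_k+\sqrt{1-\rho_k}W_k$. Then $c_k=\mathbb E[M_k(\tau_k)^2/\tau_k^2]$, and $\tau_k$ is a stopping time of a filtration in which $M_k$ is a Brownian motion.

Since $\tau_k\le1$, Wald's identity gives the first inequality below. Since $c_k\ge\rho_k\mathbb E[1/\tau_k]$, Lemma 1 gives the second:

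$$c_k\ge\mathbb E\tau_k,\qquad c_k\,\mathbb E\tau_k\ge\rho_k^{2/3}/3.$$

In particular $c_k^2\ge\rho_k^{2/3}/3$. Using $\sum_k\mathbb E\tau_k=1$, we obtain

$$v\ge H,\qquad v\ge\frac1{\sqrt3}\max_k\sigma_k^2\rho_k^{1/3},\qquad v\ge\frac13\sum_k\sigma_k^2\rho_k^{2/3}.$$

Thus $\Phi\le(4+\sqrt3)v\le6v$.

**Step 2. Upper bound.** Choose positive $r_k\in[\rho_k,1]$. Let $\Psi=\max_k\sigma_k^2r_k^{1/3}+\sum_k\sigma_k^2r_k^{2/3}$, take any $\Lambda\ge4\Psi$, and set

$$a_k=\sigma_k^2r_k/\Lambda,\qquad b_k=\sigma_k^2r_k^{1/3}/\Lambda\le1/4.$$

By (A.1), $\zeta_k=\zeta(a_k,b_k)$ satisfies $\sigma_k^2\,\mathbb Eg_k(\zeta_k)\le3\Lambda$ and $\sum_k\mathbb E\zeta_k\le2\Psi/\Lambda$.

Draw $J$ with $\mathbb P(J=k)=H/\sigma_k^2$, and treat the other arms in order. If time $R$ remains when arm $k$ is reached, run it until $\zeta(Ra_k,Rb_k)$. Give the final remainder to $J$.

By Brownian scaling, each arm multiplies the remaining time by an independent factor distributed as $1-\zeta_k$. So at every stage

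$$\mathbb E[1/R\mid J]\le\prod_k(1+2\mathbb E\zeta_k)\le e^{4\Psi/\Lambda}.$$

Given the past, the expectation of $\sigma_k^2g_k(\tau_k)$ is at most $3\Lambda/R$ if $k\ne J$, and equals $\sigma_k^2/R$ if $k=J$. Hence

$$V\le(H+3\Lambda)\,e^{4\Psi/\Lambda}.\tag{A.2}$$

Taking $\Lambda=4\Psi$ and letting $r_k\downarrow\rho_k$ proves (a).

**Step 3. Equality in (b).** If all $\rho_k$ vanish, let $r\to0$ and then $\Lambda\to0$ in (A.2). This gives $V=H$.

Conversely, suppose $\rho_1>0$. For any strategy, Jensen's inequality and $\mathbb E\tau_1\le c_1\le v/\sigma_1^2$ give

$$\frac vH-1\ge\sum_k\mathbb E\big[M_k(\tau_k)^2(\tau_k^{-2}-1)\big]\ge\rho_1\mathbb E\Big[\frac1{\tau_1}-\tau_1\Big]\ge\rho_1\Big(\frac{\sigma_1^2}v-\frac v{\sigma_1^2}\Big).$$

Since $H<\sigma_1^2$, this fails for all $v$ close enough to $H$. So $V>H$.

**Step 4. Part (c).** The choice $\tau_k=\lambda_k$ gives $V\le\Sigma$. If all $\rho_k=1$, then $c_k\ge1/\mathbb E\tau_k$, so $V\ge\Sigma$.

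Now suppose $\rho_1<1$. Let $s=\lambda_1/2$ and $F=W_1(s)^2-s$, and define

$$\chi=\mathbf 1\{F>0\}-\mathbb P(F>0),\qquad\kappa=(1-\rho_1)\,\mathbb E[\chi F]/\lambda_1>0.$$

For small $h>0$, use $\tau_1=\lambda_1+h(\chi-\kappa)$, and $\tau_k=\lambda_k(1-\tau_1)/(1-\lambda_1)$ for $k\ne1$. Conditioning on $W_1(s)$ and using $\mathbb EF=\mathbb E\chi=0$, we find

$$c_1=\mathbb E\Big[\frac1{\tau_1}+(1-\rho_1)\frac F{\tau_1^2}\Big]=\frac1{\lambda_1}-\frac{h\kappa}{\lambda_1^2}+O(h^2),\qquad c_k=\frac1{\lambda_k}\Big(1-\frac{h\kappa}{1-\lambda_1}\Big)+O(h^2).$$

For small $h$, every $\sigma_k^2c_k$ is strictly below $\Sigma$. ∎

## Appendix B. Proof of the Lower Bound

After shifting the data, we may assume $0\in O$. Suppose that $n\sup_{\mu\in O}L_n(\mathcal A_n)\le v$ along a subsequence. We show that $V\le v$.

**Step 1. A weak limit.** Work under $\mu=0$. Write

$$\xi_{k,i}/\sigma_k=\sqrt{\rho_k}\,u_{k,i}+\sqrt{1-\rho_k}\,w_{k,i},$$

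with $u_{k,i}=\psi_k(\xi_{k,i})/\sqrt{I_k}$ if $\rho_k>0$. If $\rho_k\in\{0,1\}$, let the variable with coefficient zero be an auxiliary independent standard normal. In all cases $u_{k,i}$ and $w_{k,i}$ are centered, uncorrelated and of unit variance. By Donsker's theorem, their normalized partial sums converge to independent Brownian motions $U_k,W_k$ on $[0,1]$.

For each $N$, cut the sample indices of every arm into the blocks $((j-1)n/N,\,jn/N]$. A block is *opened* when its first sample is drawn. Let $A^N$ be the word that lists, in order, the arms of the opened blocks. For a word $x$, let $\tau_k(x)$ be the number of occurrences of $k$ divided by $N$. Put

$$\tau^N=\tau(A^N),\qquad t_k=T_k/n,\qquad e_k=\sqrt n\,\hat\mu_k/\sigma_k.$$

The $e_k$ are bounded in $L^2$, and each $A^N$ ranges over a finite set. Along a further subsequence, the partial sums, $t$, $e$ and all the $A^N$ therefore converge jointly in law. Keep the same letters for the limit, and call its law $P_0$. Then $\sum_kt_k=1$ and

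$$t_k\le\tau_k^N\le t_k+1/N,\qquad t_ke_k=\sqrt{\rho_k}\,U_k(t_k)+\sqrt{1-\rho_k}\,W_k(t_k).\tag{B.1}$$

Fix $N$ and a word $x$, and consider the variables

$$\mathbf 1\{A^N\text{ begins with }xk\}\quad(k\le K),\qquad(1,t,e)\,\mathbf 1\{A^N=x\}.$$

Before the limit, they are functions of the internal randomness and of the samples in the blocks listed by $x$. Independence is preserved by weak limits, so under $P_0$:

$(*)$ These variables, together with the paths $(U_k,W_k)$ up to the times $\tau_k(x)$, are independent of the later increments.

**Step 2. Local alternatives.** For $h\in\mathbb R^K$, let $P_h$ have density $\exp\sum_k(h_kU_k(1)-h_k^2/2)$ with respect to $P_0$. Apply the loss bound at $\mu_k=\sigma_k\sqrt{\rho_k}\,h_k/\sqrt n$, which lies in $O$ for large $n$. A change of measure, Proposition 2(a) and Fatou's lemma give

$$\mathbb E_{P_h}(e_k-\sqrt{\rho_k}\,h_k)^2\le v/\sigma_k^2.$$

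An arm $j$ with $\rho_j=0$ is not shifted. Its process $U_j$ is independent of everything else, so its factor in the density has no effect here.

Now draw $h\sim\mathcal N(0,\gamma^{-1}\mathrm{Id})$, and call the joint law $Q$. Condition on $A^N$, $t$, $e$ and the paths up to $\tau^N$. By $(*)$, the likelihood of $h$ is $\exp\sum_k(h_kU_k(\tau_k^N)-h_k^2\tau_k^N/2)$. So $h_k$ is conditionally Gaussian, with mean $U_k(\tau_k^N)/(\tau_k^N+\gamma)$ and variance $1/(\tau_k^N+\gamma)$. Split the squared error accordingly and let $N\to\infty$. Fatou's lemma yields

$$\mathbb E_Q\bigg[\frac{\rho_k}{t_k+\gamma}+\Big(e_k-\frac{\sqrt{\rho_k}\,U_k(t_k)}{t_k+\gamma}\Big)^2\bigg]\le\frac v{\sigma_k^2}.$$

Fix $\delta>0$. On $\{t_k\ge\delta\}$, (B.1) shows that the expression being squared equals

$$\sqrt{1-\rho_k}\,\frac{W_k(t_k)}{t_k}+\frac{\sqrt{\rho_k}\,\gamma\,U_k(t_k)}{t_k(t_k+\gamma)}.$$

Under $Q$, the process $U_k(s)-h_ks$ is a Brownian motion. By Doob's inequality, the second term restricted to that event has $L^2$ norm at most $\gamma\delta^{-2}(\gamma^{-1/2}+2)$. Also $t_k+\gamma\le(1+\gamma/\delta)(t_k\vee\delta)$. For $\gamma$ small enough, we conclude that for every $k$

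$$\mathbb E_Q\Big[\frac{\rho_k}{t_k\vee\delta}+\mathbf 1\{t_k\ge\delta\}(1-\rho_k)\frac{W_k(t_k)^2}{t_k^2}\Big]\le\frac v{\sigma_k^2}+\delta.\tag{B.2}$$

**Step 3. Reproducing the allocation in the game.** Under $Q$, the process $W$ is a standard Brownian motion independent of $U$. Let $p_x$ be the conditional probability, given $(U,W)$, that $A^N$ begins with $x$. It is the same under $Q$ and $P_0$, because the change of measure depends only on $U$.

By $(*)$, both $p_x$ and $p_{xk}$ depend only on the paths up to $\tau(x)$. A player can therefore draw $U$ privately and, after the word $x$, choose arm $k$ with probability $p_{xk}/p_x$, pausing with the remaining probability. The word at the pause has the same joint law with $W$ as $A^N$.

**Step 4. Repairing the short arms.** Take $\beta\le1/K$ with $1/\beta$ an integer, and set $\delta=\beta^4$. Let $N\ge K/\beta$ be a multiple of $1/\beta$, and extend $W$ beyond time 1. After the pause, the player makes two more moves.

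First, each arm with $\tau_k^N<\delta$ is continued to the first grid point at or after $\zeta(\delta,\beta)$. At most $K-1$ arms are concerned. The total time is now between $1$ and $1+K/N+(K-1)\beta\le1+K\beta$.

By (B.1), $\mathbf 1\{\tau_k^N\ge\delta\}\to\mathbf 1\{t_k\ge\delta\}$ as $N\to\infty$. Dominated convergence, (B.2) and (A.1) show that the expected cost of arm $k$ after this move has upper limit at most $v/\sigma_k^2+\delta+2\sqrt\beta$.

Second, an arm with the largest $\tau_k^N$ is continued until the total time is exactly $1+K\beta$. This arm has $\tau_k^N\ge1/K$, so each expected cost changes by at most

$$\omega(\beta)=\max_k\mathbb E\sup\big\{|g_k(s)-g_k(s')|:\ s,s'\in[1/K,2],\ |s-s'|\le K\beta\big\}.$$

By dominated convergence, $\omega(\beta)\to0$ as $\beta\to0$.

Rescaling the total time to 1 gives a strategy of the game and multiplies the costs by $1+K\beta$. Hence

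$$V\le(1+K\beta)\Big(v+\Sigma\big(\beta^4+2\sqrt\beta+\omega(\beta)\big)\Big).$$

Letting $\beta\to0$ proves Theorem 1. ∎

## Appendix C. Loss Bound for the R-AS Algorithm

All sampling decisions below are shift-invariant, so the losses do not depend on $\mu$. Write $p=(\sigma_k,\rho_k)_{k\le K}$, and define

$$\rho_k^\eta=1-\frac{(1-\rho_k)^2}{1-\rho_k+\eta}\in[\rho_k,\rho_k+\eta].$$

Let $c_k^\eta$ be the cost of $\pi$ with $\rho_k^\eta$ in place of $\rho_k$, and put $C_{\pi,\eta}(p)=\max_k\sigma_k^2c_k^\eta$. This is continuous in $p$, and $\inf_{\pi,\eta}C_{\pi,\eta}(p)=V(p)$.

**Step 1. A fixed input.** Fix $\pi$ and $\eta$. Suppose that $n'/n\to1$ and that the inputs $\hat p$ are deterministic and tend to $p$. Generate $N$ blocks for each arm in advance. For block $i$ of arm $k$, let $x_{k,i}=\sqrt\ell(\bar X-\mu_k)/\sigma_k$.

By Proposition 2 and $\mathbb E[\xi\psi(\xi)]=1$, the pair $(x_{k,i},Y_{k,i}/\sigma_k)$ is asymptotically centered normal, with variances $1$ and $1-\rho_k$ and covariance $1-\rho_k$. This includes the case $\rho_k=0$. In the limit, $x_{k,i}$ and $G_{k,i}$ are thus standard normal with correlation $\sqrt{1-\rho_k^\eta}$.

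Let $q_j(Y,\hat p)$ be the probability, given all the $Y_{k,i}$, that $\pi$ ends with block counts $j=(j_1,\dots,j_K)$. It is continuous, being the integral of a bounded function against a nondegenerate Gaussian density. Every arm receives at least $\ell$ pulls, so the surplus pulls and a pilot of $o(n)$ pulls change $\sqrt n(\hat\mu_k-\mu_k)$ by $o(1)$ in $L^2$. The $x_{k,i}$ are bounded in $L^4$. Therefore

$$\frac{nL_{k,n}}{\sigma_k^2}=\sum_j\mathbb E\Big[q_j(Y,\hat p)\,\frac N{j_k^2}\Big(\sum_{i\le j_k}x_{k,i}\Big)^2\Big]+o(1)\longrightarrow c_k^\eta.\tag{C.1}$$

Taking $\hat p=p$ and a nearly optimal pair $(\pi,\eta)$ proves the bound in (a). With Theorem 1, it gives $nL_n^*\to V$.

**Step 2. The pilot.** Now let the shapes be symmetric and unknown, and use the estimators of [13]. Let $d=\lfloor n^{1/4}\rfloor$, and draw $2d$ groups of $d$ samples from each arm. For arm $k$, the $d$ variables $\frac d2(\hat\theta^{(2i)}_d-\hat\theta^{(2i-1)}_d)^2$ are i.i.d., and their law tends to that of $\chi_1^2/I_k$.

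Let $\hat v_k$ be their empirical median divided by the median of $\chi_1^2$. Let $\hat\sigma_k^2$ be $1/n$ plus the same statistic computed from the group means. Set $\hat\rho_k=\min\{1,\hat v_k/\hat\sigma_k^2\}$.

Apply Hoeffding's inequality to the numbers of variables above and below fixed thresholds on either side of the limiting median. For every neighborhood $\mathcal U$ of $p$, this gives a $c>0$ such that $\mathbb P(\hat p\notin\mathcal U)\le e^{-cd}$ for large $n$.

**Step 3. Choosing the strategy.** The function $V$ is upper semicontinuous, as an infimum of continuous functions. It is also lower semicontinuous. Indeed, for $z<1$ and $p'$ near $p$, each coefficient $\sigma_k^2\rho_k$ and $\sigma_k^2(1-\rho_k)$ at $p'$ is at least $z$ times its value at $p$, so $V(p')\ge zV(p)$.

The open sets $\{C_{\pi,\eta}<(1+\varepsilon)V\}$ cover the parameter space. Fix a countable subcover $O_1,O_2,\dots$. The algorithm runs R-AS with the pair $(\pi_i,\eta_i)$ of the first $O_i$ that contains $\hat p$. If the budget is too small for this, it pulls the arms in turn.

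Let $p\in O_{i_0}$. On some neighborhood $\mathcal U$ of $p$, the chosen index lies in the finite set $\{i\le i_0:p\in\overline{O_i}\}$. Each such index has $C_{\pi_i,\eta_i}(p)\le(1+\varepsilon)V(p)$.

The blocks are independent of the pilot, $\hat p\to p$ in probability, and the sum in (C.1) is bounded uniformly in $\hat p$. So the event $\{\hat p\in\mathcal U\}$ contributes at most $((1+\varepsilon)V+o(1))/n$ to each loss.

On the complement, use $(\hat\mu_k-\mu_k)^2\le\sum_{i\le n}\xi_{k,i}^2$ and Cauchy–Schwarz. The contribution is $O(ne^{-cd/2})=o(1/n)$. This proves (b). ∎

## Appendix D. Regret Bounds for Rademacher and Beta Arms

By Proposition 1, it suffices to bound $\sup_\mu\mathbb ED$. For Z-AS that proposition is an equality, by shift invariance and the symmetry between arms. The constants $c,C$ may change from line to line. In the Beta case, set $\epsilon=n^{-2/(2+\alpha')}$, so that $\epsilon^{-\alpha'}/n^2=\epsilon^2$.

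### D.1 Lower Bounds

The definition of $D$ and the convexity of $t^{-2}$ give

$$D\ge\frac34\,\frac{Z_k^2}{T_k^2}\ \text{ if }T_k\le\frac n2,\qquad D\ge\frac2{n^3}\sum_k(n-T_k)Z_k^2\ge\frac{2(T_1\wedge T_2)}{n^3}\sum_kZ_k^2.\tag{D.1}$$

**Step 1. Rademacher arms.** Let $R_k$ be the first positive zero of $S_k$. Put $m=\lfloor n^{1/4}\rfloor$ and $\Gamma=R_1\wedge R_2\wedge m$. Since $\mathbb P(R_k>t)\asymp t^{-1/2}$, we have $\mathbb E\Gamma\ge c\log n$.

We claim that $D\ge2\Gamma n^{-3}\sum_kZ_k^2$ for large $n$. If $T_1\wedge T_2\ge\Gamma$, this follows from (D.1). Otherwise some arm has $T_k<m$ and $|Z_k|\ge1$, so $D\ge\frac34n^{-1/2}$. The claimed bound is at most $2n^{-3/4}$, because $\sum_kZ_k^2\le n^2$. This proves the claim.

The first $m$ samples of all arms determine $\Gamma$. Given these samples, Wald's identity shows that the expectation of $Z_k^2$ is at least that of $T_k-m$. Hence

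$$\mathbb ED\ge2n^{-3}(n-Km)\,\mathbb E\Gamma\ge c\,n^{-2}\log n.$$

**Step 2. Beta arms.** We have $\mathbb E\sum_kZ_k^2=n$, and $\mathbb E(\sum_kZ_k^2)^2\le Cn^2$ by Doob's inequality. By (D.1) and Cauchy–Schwarz, there is $\eta>0$ such that, for every $m$,

$$\mathbb P(T_1\wedge T_2<m)\le\eta\quad\Longrightarrow\quad\mathbb ED\ge m/n^2.\tag{D.2}$$

Take $m=\lfloor c_0\epsilon^{-\alpha'}\rfloor=o(n)$, and let $\bar D=\sup_\mu\mathbb ED$. By (D.1) and Markov's inequality, for every $\mu$,

$$\mathbb P_\mu\big(T_k<m,\ |\hat\mu_k-\mu_k|\ge\epsilon\big)\le C\bar D/\epsilon^2.\tag{D.3}$$

We next bound the probability of $E=\{T_k<m,\ |\hat\mu_k|<\epsilon\}$ under $\mu=0$.

*Case $\alpha\le2/3$.* The density $f$ lies in $L^r$ for some $r\in(1,2]$. By Hausdorff–Young, a power of its characteristic function is integrable. The local limit theorem [7, Section XV.5] then bounds the densities of $S_k(t)/\sqrt t$ uniformly for $t\ge t_0$. The finitely many earlier sums have no atoms. A union bound gives

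$$\mathbb P_0(E)\le o(1)+C\sum_{t<m}\epsilon\sqrt t\le o(1)+Cc_0^{3/2}.$$

*Case $\alpha>2/3$.* Let $\mu'$ shift arm $k$ alone by $2\epsilon$. By (D.3), $\mathbb P_{\mu'}(E)\le C\bar D/\epsilon^2$. Treating separately the points within $4\epsilon$ of the endpoints of the support, we get

$$\int\big(\sqrt{f(x)}-\sqrt{f(x-2\epsilon)}\big)^2dx\le C\epsilon^\alpha+C\epsilon^2\int_\epsilon^1x^{\alpha-3}dx\le C\epsilon^\alpha.$$

The event $E$ involves arm $k$ only through its first $m$ samples. Bounding total variation by Hellinger distance gives

$$\mathbb P_0(E)\le\mathbb P_{\mu'}(E)+C\sqrt{m\epsilon^\alpha}\le C\bar D/\epsilon^2+C\sqrt{c_0}.$$

In both cases, for small $c_0$ and large $n$, we have $\mathbb P_0(T_1\wedge T_2<m)\le\eta/2+C\bar D/\epsilon^2$. Either the last term exceeds $\eta/2$, or (D.2) applies. In either event $\bar D\ge c\epsilon^2$, as required.

### D.2 Upper Bounds

**Step 1. Performance of Z-AS.** Let $\Theta$ be the number of rounds. It is the minimum of $u$ and the second largest $R_k$, so

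$$\mathbb P(\Theta>t)\le K^2\,\mathbb P(R_1>t)^2.\tag{D.4}$$

It is a stopping time for the filtration generated by the first $t$ samples of all arms. Hence $\mathbb ES_k(\Theta)^2=\mathbb E\Theta$.

An arm $k\ne J$ is either retired or has $T_k=\Theta=u$. The arms of the second kind contribute at most $K\,\mathbb E\Theta/u^2$ to $\mathbb ED$.

For arm $J$ we have $n-T_J\le K\Theta\le n/2$, so $T_J^{-2}-n^{-2}\le16K\Theta/n^3$. Given the rounds and $J$, the expectation of $Z_J^2$ is at most $n+\sum_kS_k(\Theta)^2$. Since $\Theta\le n$, we conclude that

$$\mathbb ED\le\sum_k\mathbb E\Big[\frac{S_k(R_k)^2}{R_k^2};\,R_k\le u\Big]+\frac{C\,\mathbb E\Theta}{n^2}.\tag{D.5}$$

**Step 2. Rademacher arms.** Retire an arm once it has shown two distinct values equally often. Then $R_k$ is the first positive zero of $S_k$, so the sum in (D.5) vanishes. By (D.4), $\mathbb E\Theta\le C\log n$. This proves (a).

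**Step 3. The rule for Beta arms.** Let $m=\lceil C_0\epsilon^{-\alpha'}\log n\rceil$, and let $\tilde\mu_k$ be the midrange of the first $m$ samples of arm $k$. For $C_0$ large,

$$\mathbb P(|\tilde\mu_k-\mu_k|>\epsilon)\le2(1-c\epsilon^\alpha)^m\le n^{-3}.$$

Let $R_k$ be the first $t\ge m$ at which the empirical mean is within $2\epsilon$ of $\tilde\mu_k$. The samples are bounded, so the sum in (D.5) is at most $C\epsilon^2$.

**Step 4. The retirement time.** Write $\Xi_t=\sum_{i\le t}\xi_{k,i}$ and $w=m^{-1/2}$. Let $R'=\inf\{t\ge m:|\Xi_t|\le w\}$. Since $w/m\le\epsilon$, we have $R_k\le R'$ outside an event of probability $n^{-3}$.

The density of a sum of two steps is bounded below on $[-3/4,3/4]$. So from any point of $[-1/2,1/2]$, the walk lies in $[-w,w]$ two steps later with probability at least $cw$. This gives

$$cw\,\mathbb E\sum_{m\le t<R'}\mathbf 1\{|\Xi_t|\le\tfrac12\}\le\mathbb E\sum_{m\le t<R'}\mathbf 1\{|\Xi_{t+2}|\le w\}\le2.$$

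The steps lie in $[-1/2,1/2]$. Hence $|\Xi_t|$ has zero drift when it exceeds $1/2$, and drift at most $1/2$ otherwise. It follows that, for all $t$,

$$\mathbb E|\Xi_{R'\wedge t}|\le\mathbb E|\Xi_m|+\frac1{cw}\le C\sqrt m.$$

Fix $t\ge1$, and let $\vartheta$ be the minimum of $R'$, $t$, and the first time at which $|\Xi|\ge\sqrt t$. The submartingale property gives $\mathbb E|\Xi_\vartheta|\le C\sqrt m$. Wald's identity gives $\sigma^2\mathbb E\vartheta=\mathbb E\Xi_\vartheta^2\le(\sqrt t+1)\,\mathbb E|\Xi_\vartheta|$. Therefore

$$\mathbb P(R'>t)\le\frac{\mathbb E\vartheta}t+\frac{\mathbb E|\Xi_\vartheta|}{\sqrt t}\le C\sqrt{m/t}.$$

By (D.4), $\mathbb E\Theta\le Cm\log n$. Substituting in (D.5) gives $\mathbb ED\le C\epsilon^2\log^2n$, which proves (b). ∎
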